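\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\essinf}{ess\,inf}
\allowdisplaybreaks

\begin{document}
\title{\bf The role of nonlinear diffusion in the null controllability of one-dimensional
parabolic equations via passive multiplicative controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet problem on $(0,1)$ for the uniformly parabolic equation
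$y_t-(a(y)y_x)_x=1_\omega u(g(y)-\theta)$ under the constraint $u\le0$. For Newton's law $g(y)=y$,
this constraint says that heat flows from hot to cold. The ambient temperature $\theta$ stays away from
zero on $\omega$, and its sign does not depend on time. If this sign is that of a Dirichlet eigenfunction
(the resonant case), the linearized system is not null controllable. We prove that nonlinear diffusion can
remove the obstruction: if $\theta$ changes sign at a rational point of $\omega$ other than $1/2$, and $a$ is
smooth and not constant on an interval determined by $g$ and $\theta$, then every initial state in $H^1_0(0,1)$
can be driven to rest in finite time. No nondegeneracy of $a$ at zero is needed. We also prove that
arbitrarily small controls $u\le 0$ suffice if and only if there is no resonance. For Newton's law with two
ambient temperatures, smooth $a$ and an interval $\omega$, we obtain a complete classification.
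The main tool is a rapidly oscillating boundary layer, whose mean effect acts as an additional control.
\end{abstract}

\section{Introduction and main results}
We consider the multiplicative control system
\begin{equation}\label{sys}
\left\{\begin{array}{ll}
y_{t}-(a(y)y_x)_x=1_\omega u(g(y)-\theta), &(x,t)\in Q_T=(0,1)\times(0,T),\\[2mm]
y(0,t)=y(1,t)=0, &t\in(0,T),\\[2mm]
y(x,0)=y_0(x), &x\in(0,1).
\end{array}\right.
\end{equation}
Here $\omega\subset(0,1)$ is open and nonempty, $y_0\in H^1_0(0,1)$, and solutions are taken in $W^{2,1}_2(Q_T)$.
The following assumptions hold throughout. The function $g$ is locally Lipschitz with $g(0)=0$, and
\begin{equation}\label{ha}
a\in C^2(\R),\qquad 0<\rho\le a\le\kappa,\qquad |a'|,\ |a''|\le M.
\end{equation}
The function $\theta$ belongs to $L^\infty((0,1)\times\R^+)$, and there is a measurable $s:\omega\to\{-1,1\}$ such that
\begin{equation}\label{hth}
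s(x)\theta(x,t)\ge\theta_0>0\quad\mbox{a.e. in }\omega\times\R^+ .
\end{equation}

Local null controllability of quasilinear parabolic equations by additive controls was proved by Beceanu \cite{Be}
in one dimension and by Liu and Zhang \cite{LZ} in any dimension; see \cite{KLZ} for a recent quantitative comparison
with the linear equation. For multiplicative controls and linear diffusion we refer to \cite{K,LLG}.
Huang, Lei, Ma and Yin \cite{HLMY} proved that, if $|\theta|\ge\theta_0$ on $\omega$, then every initial state of
\eqref{sys} can be driven to zero in a large time, by a control which is as small as one wishes in $L^\infty$.

The model behind \eqref{sys} is Newton's law of cooling, in which $g(y)=y$, $\theta$ is the temperature of the
surrounding medium, and $-u$ is the heat transfer coefficient. The control in \cite{HLMY} is an additive null control
divided by $g(y)-\theta$, and its sign is not restricted. Wherever $u>0$, heat is made to flow from the colder body
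to the hotter one. It is therefore natural to ask whether the rod can be brought to rest by a \emph{passive} control,
that is, one with $u\le0$. To our knowledge this question has not been studied.

Near $y=0$, a passive control produces a source $v=1_\omega u(g(y)-\theta)$ which has the sign of $s$.
Sign constraints have been considered in several other settings. In finite dimensions, Brammer \cite{Br} showed that a controllable
linear system remains so under a conic constraint unless the constraint gives a sign to the forcing of a real eigenmode.
Dual criteria for linear systems with conic constraints in Hilbert spaces are given in \cite{PTZ}.
The works \cite{LTZ,PZ,NC} steer linear, semilinear and quasilinear heat equations by nonnegative controls to targets
sustained by strictly positive controls, whereas our target is sustained by the vertex of the cone.
In \cite{FK,Li}, approximate controllability by nonnegative or multiplicative controls is obtained by moving the
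control region.

We call $s$ \emph{resonant} if, for some integer $q\ge1$,
\begin{equation}\label{res}
s\psi\ge0\ \mbox{ a.e. in }\omega,\qquad\mbox{where }\psi(x)=\sin q\pi x\ \mbox{ or }\ \psi(x)=-\sin q\pi x .
\end{equation}
In this case $e^{a(0)q^2\pi^2t}\int_0^1y\psi\,dx$ is nondecreasing for the linearized equation $y_t-a(0)y_{xx}=v$,
which is therefore not null controllable in any time. Our main purpose is to find out what happens to the
quasilinear equation in this situation.

Define the threshold
$$
\sigma^*=\inf\left\{\sigma>0;\ \begin{array}{l}\mbox{for every }y_0\in H^1_0(0,1)\mbox{ there are }T>0\mbox{ and }u\in L^\infty(Q_T),\\
-\sigma\le u\le0,\mbox{ for which \eqref{sys} has a solution with }y(\cdot,T)=0\end{array}\right\},
$$
with $\inf\emptyset=+\infty$. Without the sign constraint, this number would always be zero by \cite{HLMY}.
The function
$$
\vartheta(r)=\essinf_{\omega\times\R^+}\ s(x)\big(\theta(x,t)-g(r)\big)
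$$
is continuous and positive at $0$. Let $J$ be the component of $\{\vartheta>0\}$ which contains $0$.
For temperatures in $J$, the hot part of the medium heats and the cold part cools.
We say that $s$ \emph{changes sign at} $x_0\in\omega$ if $s(x)=\sgn(x-x_0)$ a.e. near $x_0$, or $s(x)=-\sgn(x-x_0)$ a.e. near $x_0$.

We can now state the results.

\begin{theorem}\label{T1}
Suppose that $s$ changes sign at a rational point $x_0\in\omega$, $x_0\ne1/2$. If $a\in C^\infty(\R)$ is not constant
on $J$, then $\sigma^*<\infty$. Moreover, for every $T>0$, all $y_0$ in some neighbourhood of $0$ in $H^1_0(0,1)$
can be driven to zero at time $T$ by uniformly bounded passive controls.
\end{theorem}

\begin{remark}
Theorem \ref{T1} applies whether or not $s$ is resonant. It imposes no condition on the derivatives of $a$ at $0$,
and $a$ may even be constant near $0$.
\end{remark}

\begin{theorem}\label{T2}
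One has $\sigma^*>0$ if and only if $s$ is resonant.
\end{theorem}

\begin{remark}
That $\sigma^*=0$ in the absence of resonance is what Brammer's theorem suggests. We prove it for every measurable $s$.
The converse shows that, at resonance, the nonlinear effect in Theorem \ref{T1} needs a heat transfer coefficient above
a positive threshold, however small the initial state and however long the time.
\end{remark}

\begin{theorem}\label{T3}
Let $\omega$ be an interval, $g(y)=y$ and $a\in C^\infty(\R)$. Suppose that $\theta=\theta_+$ where $s=1$ and
$\theta=\theta_-$ where $s=-1$, with constants $\theta_-<0<\theta_+$.
\begin{itemize}
\item[(i)] If $s$ is not resonant, then $\sigma^*=0$.
\item[(ii)] If $s$ is resonant and changes sign at some point of $\omega\setminus\{1/2\}$, and $a$ is not constant on
$[\theta_-,\theta_+]$, then $0<\sigma^*<\infty$.
\item[(iii)] In all other cases $\sigma^*=\infty$, and there are arbitrarily small initial states which no bounded passive
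control drives to zero in any time.
\end{itemize}
\end{theorem}

\begin{remark}
In the setting of Theorem \ref{T3}, let $\omega=(1/4,3/5)$ and $\theta=\sgn(x_0-x)$ with $x_0\in\omega$.
If $x_0$ is irrational, arbitrarily weak passive controls suffice. If $x_0=1/2$, passive null controllability fails for
every $a$. If $x_0=1/3$, it holds if and only if $a$ is not constant on $[-1,1]$, and then only above a positive threshold.
\end{remark}

\begin{remark}
We do not know whether Theorem \ref{T1} holds for $a\in C^2(\R)$. Nor do we decide whether $\sigma^*$ is finite in the
resonant cases which are not covered by Theorems \ref{T1} and \ref{T3}.
\end{remark}

Let us describe the mechanism behind Theorem \ref{T1}. Heating and cooling very close to $x_0$ gives a point source of
either sign, or equivalently a common Dirichlet control for the two rods $(0,x_0)$ and $(x_0,1)$. For rational $x_0$ these rods
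share eigenvalues, and it is classical that such a control is not enough for the heat equation (see \cite{Do,Le}).
We let the temperature at $x_0$ oscillate rapidly. This creates a thin symmetric boundary layer, with a negligible
influence on the rest of the rod. If $a$ is not constant, however, the layer changes the effective heat capacity near $x_0$.
A slow wave crossing it acquires a small jump, and this jump serves as a second control.

The argument is a form of Coron's return method \cite{Co}, which was applied to parabolic systems with cubic couplings
in \cite{CGR,CG}. Recovery of lost directions by quadratic terms in scalar-input parabolic equations is studied in \cite{BM}.
The mean effect of an oscillating layer is familiar in fluid mechanics as steady streaming \cite{Ri}, and oscillating
layers are combined with the return method for the Navier--Stokes equations in \cite{NS}.
Our slow waves are built by the flatness method of \cite{LMR}.

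Section 2 collects estimates for the additive equation. In Section 3 we find a truncated open cone of states which can be driven
to zero under the sign constraint. Section 4 contains the construction of the boundary layer and the computation
of the jump. The three theorems are proved in Section 5.

\section{Estimates for the additive control system}
A change of the time scale divides $a$ and $u$ by $a(0)$, so we assume from now on that $a(0)=1$. Put
$$
A(r)=\int_0^ra(\xi)d\xi,\qquad B=A^{-1},\qquad b=B',\qquad n(r)=B(r)-r .
$$
Then $\rho\le1/b\le\kappa$ and $n(0)=n'(0)=0$. For $z=A(y)$, the equation with source $v$ becomes
\begin{equation}\label{add}
\left\{\begin{array}{ll}
\cL z:=B(z)_t-z_{xx}=v, &(x,t)\in Q_T,\\[2mm]
z(0,t)=z(1,t)=0, &t\in(0,T),\\[2mm]
z(x,0)=z_0(x), &x\in(0,1).
\end{array}\right.
\end{equation}
It is classical that for $z_0\in H^1_0(0,1)$ and $v\in L^2(Q_T)$ this problem has a solution in
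$W^{2,1}_2(Q_T)\cap C([0,T];H^1_0(0,1))$, and that $W^{2,1}_2(Q_T)\subset C^{1/2,1/4}(\overline Q_T)$; see \cite{LSU}.
On $H^1_0(0,1)$ we use the norm $\|z\|_{H^1}=\|z_x\|_{L^2}$, which dominates the maximum norm.

If $z,\tilde z\in W^{2,1}_2(D\times(0,T))$ and $z\le\tilde z$ at the ends of the interval $D$, then
$\int_{\{z>\tilde z\}}(z-\tilde z)_{xx}dx\le0$. Hence
\begin{equation}\label{comp}
\frac{d}{dt}\int_D\big(B(z)-B(\tilde z)\big)_+dx\le\int_{D\cap\{z>\tilde z\}}(\cL z-\cL\tilde z)\,dx .
\end{equation}
This gives the comparison principle and uniqueness for \eqref{add}. With Gronwall's inequality, it also gives
uniqueness for \eqref{sys}.

\begin{lemma}\label{energy}
The solution of \eqref{add} satisfies
\begin{align}
\|z(t)\|_{H^1}&\le e^{-\rho\pi^2t/2}\|z_0\|_{H^1}+C\|v\|_{L^\infty(Q_t)},\label{decay}\\
\|z\|_{C^{1/2,1/4}(\overline Q_T)}&\le C_T\big(\|z_0\|_{H^1}+\|v\|_{L^2(Q_T)}\big),\label{holder}
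\end{align}
where $C$ depends only on $\rho$ and $\kappa$, and $C_T$ also on $T$.
\end{lemma}
{\bf Proof.}\ Multiplying $z_t=(z_{xx}+v)/b(z)$ by $-z_{xx}$, we obtain
\begin{equation}\label{en}
\frac{d}{dt}\|z_x\|_{L^2}^2+\rho\|z_{xx}\|_{L^2}^2\le\frac{\kappa^2}{\rho}\|v\|_{L^2}^2 .
\end{equation}
Since $\|z_{xx}\|_{L^2}\ge\pi\|z_x\|_{L^2}$, this implies \eqref{decay}. It also bounds $z$ in $W^{2,1}_2(Q_T)$,
whence \eqref{holder}. \hfill$\Box$

\begin{lemma}\label{stab}
Let $Z\in W^{2,1}_2(Q_T)$ vanish at $x=0,1$, and suppose that
$$
|b(Z+r)-b(Z)|\,|Z_t|\le\Lambda|r|\quad\mbox{a.e. in }Q_T,\ \mbox{ for }|r|\le r_0 .
$$
Let $z$ solve \eqref{add}, and put $D=\|z_0-Z(0)\|_{H^1}+\|v-\cL Z\|_{L^2(Q_T)}$. There is
$C=C(\rho,\kappa,\Lambda,T)\ge1$ such that $CD<r_0$ implies $\sup_{[0,T]}\|z(t)-Z(t)\|_{H^1}\le CD$.
\end{lemma}
{\bf Proof.}\ The difference $d=z-Z$ satisfies $b(z)d_t-d_{xx}=v-\cL Z-(b(z)-b(Z))Z_t$. As long as $\|d\|_{H^1}\le r_0$,
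the last term is bounded by $\Lambda|d|$, so the computation \eqref{en} and Gronwall's inequality give $\|d\|_{H^1}\le CD$.
Since $CD<r_0$, this persists up to time $T$ by continuity. \hfill$\Box$

\vskip2mm
A source $v\in L^\infty(Q_T)$ is called \emph{admissible} if $v=0$ for $x\notin\omega$ and $sv\ge0$ for $x\in\omega$.

\begin{lemma}\label{reduce}
Let $J'\subset J$ be compact. Suppose that every $z_0$ in a neighbourhood of $0$ in $H^1_0(0,1)$ is driven to zero at time $T$
by an admissible source with $|v|\le v_0$, and that $B(z)$ takes its values in $J'$. Put $\sigma=v_0/\min_{J'}\vartheta$.
Then all small $y_0\in H^1_0(0,1)$ are driven to zero at time $T$ in \eqref{sys} by controls with $-\sigma\le u\le0$, and $\sigma^*\le\sigma$.
\end{lemma}
{\bf Proof.}\ For small $y_0$, take $z_0=A(y_0)$, $y=B(z)$ and $u=v/(g(y)-\theta)$ on $\omega$, with $u=0$ elsewhere.
For general $y_0$ we first wait with $u=0$, as in \cite{HLMY}, until the state is small. This is possible by \eqref{decay}. \hfill$\Box$

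\vskip2mm
We shall use one known controllability result, which involves no sign constraint. It is due to Beceanu \cite{Be}
(see also \cite[Theorem 3.1]{HLMY}), and we state it in the variable $z$.

\begin{proposition}\label{loc}
Let $I_0\subset(0,1)$ be a nonempty open interval and $T>0$. If $\|z_0\|_{H^1}$ is small enough, there is $v\in L^2(Q_T)$,
vanishing for $x\notin I_0$, such that $\|v\|_{L^2(Q_T)}\le C\|z_0\|_{L^2}$ and the solution of \eqref{add} satisfies $z(\cdot,T)=0$.
\end{proposition}

\section{An open cone of null controllable states}
We first construct a trajectory which reaches zero in finite time and whose source satisfies the sign constraint with a margin.
This margin will absorb the controls of Proposition \ref{loc}.

\begin{proposition}\label{cone}
Let $T>0$, and let $I=(\alpha,\beta)$ satisfy $\overline I\subset\omega$. There are $\phi\in H^1_0(0,1)$, vanishing outside $I$,
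and positive constants $c_0,\lambda_0,C_0$ with the following property. If
$$
0<\lambda\le\lambda_0,\qquad\|z_0-\lambda\phi\|_{H^1}\le c_0\lambda,
$$
then there is an admissible source $v$ for which the solution of \eqref{add} satisfies $z(\cdot,T)=0$ and $|z|+|v|\le C_0\lambda$ in $Q_T$.
\end{proposition}
{\bf Proof.}\ \emph{Step 1. The reference trajectory.} For $k\ge1$ and $c\in\{\alpha,\beta\}$, put
$$
\psi_c(x,k)=\frac1k\int_c^x\sin\big(k(x-\xi)\big)s(\xi)\,d\xi,\qquad x\in\overline I .
$$
Take a smooth $\zeta:\overline I\to[0,1]$ equal to $1$ near $\alpha$ and to $0$ near $\beta$. Let
$\Phi=-\zeta\psi_\alpha-(1-\zeta)\psi_\beta$ in $I$ and $\Phi=0$ outside $I$. Then $\Phi(\cdot,k)\in W^{2,\infty}(0,1)$, $|\Phi|\le1/k$, and
$$
-\Phi_{xx}-k^2\Phi=s+2\zeta'(\psi_\alpha-\psi_\beta)_x+\zeta''(\psi_\alpha-\psi_\beta)\quad\mbox{in }I .
$$
Since $\psi_\alpha-\psi_\beta=k^{-1}\int_I\sin(k(x-\xi))s(\xi)d\xi$, the Riemann--Lebesgue lemma gives $k_0$ such that
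\begin{equation}\label{RL}
|\Phi_{xx}+k^2\Phi+s|\le1/8\quad\mbox{in }I,\ \mbox{ for }k\ge k_0 .
\end{equation}
Next,
$$
\partial_k\psi_c=-\frac{\psi_c}{k}+\frac1k\re\Big(e^{ikx}\int_c^x\!\!\int_c^{x'}e^{-ik\xi}s(\xi)\,d\xi dx'\Big).
$$
The function $F(k)=\sum_{c}\int_I|\int_c^{x'}e^{-ik\xi}s(\xi)d\xi|\,dx'$ is continuous, and belongs to $L^2(\R)$ by the
theorems of Plancherel and Minkowski. Therefore
$$
|\partial_k\Phi|\le\Theta(k):=k^{-2}+k^{-1}F(k),\qquad\int_1^\infty\Theta(k)\,dk<\infty .
$$
Increase $k_0$ so that $T_0:=T/2+8\int_{k_0}^\infty\Theta\le T$. Let $k(t)=k_0$ for $t\le T/2$, and let $k'=1/(8\Theta(k))$ afterwards.
Then $k(t)\to\infty$ as $t\to T_0$. For $t<T_0$ define
$$
E(t)=\exp\Big(-\int_0^tk^2(t')dt'\Big),\qquad\bar z=\lambda E(t)\Phi(x,k(t)),\qquad\bar v=\cL\bar z,\qquad\phi=\Phi(\cdot,k_0).
$$
We have
$$
\bar v=\lambda E\,(-\Phi_{xx}-k^2\Phi+k'\partial_k\Phi)+n'(\bar z)\bar z_t,
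\qquad|n'(\bar z)\bar z_t|\le C\lambda^2E^2\,\frac{k+1}{k}.
$$
By \eqref{RL}, $|\bar v-\lambda Es|\le\lambda E/2$ in $I$ when $\lambda$ is small, while $\bar v=0$ outside $I$.
Extend $\bar z$ and $\bar v$ by zero for $t\ge T_0$. Then $\bar v$ is admissible, $|\bar v|\le2\lambda$, and
\begin{equation}\label{margin}
s\bar v\ge\tfrac12e^{-k_0^2T/2}\lambda\quad\mbox{in }I\times(0,T/2).
\end{equation}
The solution of \eqref{add} with data $\lambda\phi$ and $\bar v$ equals $\bar z$ for $t<T_0$ by uniqueness.
It vanishes at $T_0$ because $|\bar z|\le\lambda/k$. So it equals $\bar z$ in all of $Q_T$.

\emph{Step 2. Nearby initial states.} Below, $C$ does not depend on the small numbers $c_0$ and $\lambda$.
On $[0,T/4]$, let $\bar z+d$ be the solution with data $z_0$ and $\bar v$. Lemma \ref{stab} gives $\|d(t)\|_{H^1}\le Cc_0\lambda$. Moreover,
$$
b(\bar z+d)d_t-d_{xx}+\Big(\bar z_t\int_0^1b'(\bar z+\xi d)\,d\xi\Big)d=0 .
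$$
The coefficients are bounded in $C^{1/2,1/4}$, by \eqref{holder} and because $\bar z_t=-k_0^2\bar z$.
Fix open intervals $I_0\Subset I\Subset I_1\Subset(0,1)$. The interior Schauder estimate \cite[Chapter IV]{LSU} bounds $d$ by $Cc_0\lambda$ in
$C^{2+1/2,1+1/4}(\overline I_1\times[T/8,T/4])$.

On $[T/4,T/2]$, continue $d$ as the trajectory from $d(T/4)$ to zero given by Proposition \ref{loc}, with control in $I_0$.
Put $d=0$ for $t\ge T/2$. By \eqref{holder}, $d$ is bounded by $Cc_0\lambda$ in $C^{1/2,1/4}([0,1]\times[T/4,T/2])$, and it solves
$b(d)d_t=d_{xx}$ outside $\overline I_0$. Its value at $T/4$ is bounded by $Cc_0\lambda$ in $C^{2+1/2}(\overline I_1)$.
So the local Schauder estimate up to the initial time bounds $d$, $d_x$, $d_{xx}$ and $d_t$ by $Cc_0\lambda$ on each compact subset of
$(\overline I\setminus\overline I_0)\times[T/4,T/2]$.

Choose a smooth $\chi(x,t)$ which equals $1$ for $t\le T/8$, equals $1$ for $x\notin I$, and vanishes near $\overline I_0\times[T/4,T/2]$.
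Set $z=\bar z+\chi d$ and $v=\cL z$. Then $z(0)=z_0$, $z(T)=0$, and $v=\bar v$ outside $I\times(T/8,T/2)$. In this rectangle,
$$
|v-\bar v|=\big|b(z)(\chi d)_t+(b(z)-b(\bar z))\bar z_t-(\chi d)_{xx}\big|\le Cc_0\lambda .
$$
By \eqref{margin}, $v$ is admissible if $c_0$ is small enough. \hfill$\Box$

\section{Oscillating boundary layers}
In this section the assumptions of Theorem \ref{T1} hold and $T>0$ is fixed. In particular, $n$ is smooth and does not vanish identically on $A(J)$.

We begin with the slow waves. A \emph{loop} is a function $w\in C(\overline Q_T)$ which is smooth up to the boundary and solves
$w_t=w_{xx}$ on each side of $x=x_0$, vanishes at $x=0,1$, and has its support in $[0,1]\times(T/3,2T/3)$. With a loop we associate
\begin{equation}\label{f}
f(t)=w_x(x_0-,t)+w_x(x_0+,t).
\end{equation}
The assumption $x_0\ne1/2$ is used only in the next lemma.

\begin{lemma}\label{dense}
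Let $m\ge1$. For a loop $w$, let $H$ solve
\begin{equation}\label{H}
H_t=H_{xx}\ \mbox{ in }(x_0,1)\times(0,T),\qquad H(x_0,t)=f^{(m)}(t),\quad H(1,t)=0,\quad H(x,0)=0 .
\end{equation}
The states $H(\cdot,T)$ so obtained form a dense subspace of $H^1_0(x_0,1)$.
\end{lemma}
{\bf Proof.}\ Write $x_0=q_1/q$ and $1-x_0=q_2/q$, where $q_1\ne q_2$ are coprime positive integers. Let $\varphi\in C_0^\infty(T/3,2T/3)$ be of Gevrey
class $3/2$. If $F(X)=\sum F_kX^k$ is entire and $|F(X)|\le Ce^{C|X|^{1/2}}$, then $|F_k|\le C^{k+1}/(2k)!$ with a new $C$. Hence
$F(\partial_t)\varphi=\sum F_k\varphi^{(k)}$ converges with all its derivatives.

Put $S_x(X)=\sinh(x\sqrt X)/\sqrt X$. For every integer $k$, the quotient $S_{k/q}/S_{1/q}$ is a polynomial in $\cosh(\sqrt X/q)$. Therefore
$$
w=\frac{S_xS_{1-x_0}}{S_{1/q}}(\partial_t)\varphi\quad(x\le x_0),\qquad
w=\frac{S_{1-x}S_{x_0}}{S_{1/q}}(\partial_t)\varphi\quad(x\ge x_0)
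$$
is a loop. By the addition formula, $f=F(\partial_t)\varphi$ with $F=S_{1-2x_0}/S_{1/q}$. Let $\xi_k=k\pi/(1-x_0)$, $k\ge1$. Integration by parts gives
$$
\int_{x_0}^1H(x,T)\sin\big(\xi_k(x-x_0)\big)dx=\xi_k(-\xi_k^2)^mF(-\xi_k^2)\int_0^Te^{-\xi_k^2(T-t)}\varphi(t)\,dt,
$$
where
$$
F(-\xi_k^2)=\lim_{\xi\to k\pi/q_2}\frac{\sin((q_2-q_1)\xi)}{\sin\xi}.
$$
If $q_2$ divides $k$, this is $\pm(q_2-q_1)\ne0$. Otherwise $q_2$ does not divide $(q_2-q_1)k$, and again $F(-\xi_k^2)\ne0$.

Suppose that a functional in $H^{-1}(x_0,1)$, with sine coefficients $p_k$, annihilates all $H(\cdot,T)$. Since $\varphi$ is arbitrary,
$\sum_kp_k\xi_k^{2m+1}F(-\xi_k^2)e^{-\xi_k^2(T-t)}=0$ for $t\in(T/3,2T/3)$. By the uniqueness of Dirichlet series, all $p_k$ vanish. \hfill$\Box$

\vskip2mm
The layer will have width $\ell$, and will be described in the variables $R=|x-x_0|/\ell$ and $\tau=t/\ell^2$.
A \emph{profile} is a smooth function $F(R,\tau,t)$ of $R\ge0$, $\tau\in\R/2\pi\mathbb Z$ and $t\in[0,T]$, for which all the seminorms
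$\sup(1+R)^k|\partial^\beta F|$ are finite. We write $\av F$ for the mean in $\tau$, and
$$
L=\partial_\tau-\partial_R^2,\qquad\cD=\partial_\tau+\ell^2\partial_t,\qquad\mathcal IF(R)=\int_R^\infty(R'-R)F(R')\,dR' .
$$
For every profile $F$ there is a unique profile $GF$ such that
\begin{equation}\label{G}
L(GF)=F,\qquad GF|_{R=0}\mbox{ is independent of }\tau .
\end{equation}
Indeed, its mean is $-\mathcal I\av F$. Its Fourier coefficient of index $k\ne0$ is obtained by inverting $ik-\partial_R^2$ with a Dirichlet condition at $R=0$,
and the Green function is bounded by $e^{-|R-R'|/\sqrt2}$ uniformly in $k$. Derivatives in $R$ are estimated from the equation.
Thus $G$ is a continuous linear operator on profiles, and it acts at each fixed $t$.

The parameter $\ell$ will tend to $0$ along a sequence. We write $F=\cO(\ell^p)$ if every seminorm of $F$ is $O(\ell^{p'})$ for every $p'<p$.
The same notation is used for numbers, and for functions of $t$ with the $C^k$ norms. For an interval $K$, let $K_\eta$ be its closed $\eta$-neighbourhood.

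The next lemma selects the amplitude $\varepsilon$ and the leading profile $V$ of the layer.

\begin{lemma}\label{scale}
There are a compact interval $K\ni0$ and, along a sequence $\ell\to0$, numbers $\varepsilon\in(0,2]$, $\eta\in(0,1]$ and real profiles
$V(R,\tau)$ with $LV=0$, such that $N(r)=n(\varepsilon r)/\varepsilon$ and $V$ have the following properties.
\begin{itemize}
\item[(i)] $\varepsilon K_\eta\subset A(J)$, and $V$ takes its values in $K_{\eta/2}$. Moreover $V=\cO(1)$, $\eta^{-1}=\cO(1)$, and
$\|N\|_{C^k(K_\eta)}=\cO(\ell^3)$ for every $k$.
\item[(ii)] If $n''(0)\ne0$, then $\varepsilon=\ell^3$ and $V=2e^{-R}\cos(2\tau-R)$.
\item[(iii)] If $n''(0)=0$, then $\big|\int_0^\infty R^2\av{N'(V)}dR\big|\ge c\,\ell^3\eta^7$ for a constant $c>0$.
\end{itemize}
\end{lemma}
{\bf Proof.}\ If $n''(0)\ne0$, the choice (ii) satisfies (i) with $K=[-2,2]$ and $\eta=1$. Assume from now on that $n''(0)=0$.

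\emph{Step 1. The amplitude.} If $n$ does not vanish identically near $0$, take $K=[-1,1]$ and let $\varepsilon\to0$.
Otherwise, the component of $\{n=0\}$ containing $0$ has an endpoint $r_*\in A(J)$. In that case take a compact interval $K\subset A(J)$ in this component,
with $r_*$ as an endpoint and $0$ in its interior, and let $\varepsilon\downarrow1$. In both cases define $\ell$ by
$$
\ell^3=\max_K|N'''| .
$$
Since $N(0)=N'(0)=N''(0)=0$ and $N\not\equiv0$ on $K$, we have $\ell>0$ and $\|N\|_{C(K)}\le C\ell^3$. Also $\ell\to0$, and $N$ is bounded in every $C^k(K_1)$.
Interpolation gives $\|N\|_{C^k(K)}=\cO(\ell^3)$ for every $k$. For each fixed integer $d\ge1$, Taylor's formula of order $3d$ at the ends of $K$
extends these bounds to $K_{\ell^{1/d}}$. Hence we can pass to a sequence whose $d$-th term satisfies
\begin{equation}\label{diag}
\eta:=\ell^{1/d}\le1/d,\qquad\|N\|_{C^d(K_\eta)}\le\ell^3\eta^{-1/2}.
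\end{equation}
Every power of $\eta^{-1}$ is then $\cO(1)$, and $\varepsilon K_\eta\subset A(J)$ for small $\ell$.

\emph{Step 2. The profile.} Choose a smooth periodic function $\sum_{k\ne0}c_ke^{ik\tau}$ with mean zero and range $K$, and put
$V_0=\sum_{k\ne0}c_ke^{ik\tau-\sqrt{ik}R}$, where $\re\sqrt{ik}>0$. Then $LV_0=0$, and $V_0$ takes its values in $K$ by the maximum principle.
Pick $\tau_0$, depending on $\ell$, with $|N'''(V_0(0,\tau_0))|=\ell^3$.

For a nonzero $\varphi\in C_0^\infty(1,2)$, the function $U=\re\int\varphi(\xi)e^{i\xi\tau-\sqrt{i\xi}R}d\xi$ is a nonzero solution of $LU=0$.
It decreases rapidly on $[0,\infty)\times\R$, with all its derivatives. Set
$$
U_\eta(R,\tau)=\sum_{k\in\mathbb Z}U\Big(\frac R\eta,\frac{\tau-\tau_0-2k\pi}{\eta^2}\Big).
$$
This is a profile with $LU_\eta=0$ and $U_\eta=\cO(1)$. After multiplying $\varphi$ by a fixed constant, $|U_\eta|\le1/2$.
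Integrating over $R>0$ and $|\tau-\tau_0|<\pi$, we have for small $\eta$
\begin{equation}\label{conc}
\iint R^2U_\eta^2\ge c\eta^5,\qquad\iint(R+|\tau-\tau_0|+\eta)R^2U_\eta^2\le C\eta^6 .
\end{equation}
For $|\alpha|\le\eta$ let $\Psi(\alpha)=\int_0^\infty R^2\av{N'(V_0+\alpha U_\eta)}dR$. Then
$$
\Psi''(\alpha)=\int_0^\infty R^2\av{N'''(V_0+\alpha U_\eta)U_\eta^2}\,dR,
$$
and by \eqref{diag},
$$
\big|N'''(V_0+\alpha U_\eta)-N'''(V_0(0,\tau_0))\big|\le C\ell^3\eta^{-1/2}(R+|\tau-\tau_0|+\eta).
$$
In view of \eqref{conc}, $|\Psi''|\ge c\ell^3\eta^5$ on $[-\eta,\eta]$ for small $\eta$. Thus $|\Psi(\eta)-2\Psi(0)+\Psi(-\eta)|\ge c\ell^3\eta^7$,
and $V=V_0+\alpha U_\eta$ satisfies (i) and (iii) for some $\alpha\in\{0,\pm\eta\}$. \hfill$\Box$

\vskip2mm
Fix $\chi\in C_0^\infty(0,T)$ with $0\le\chi\le1$ and $\chi=1$ on $[T/4,3T/4]$. Given a loop $w$, extend the two functions $(r,t)\mapsto w(x_0\pm r,t)$
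smoothly to all $r\ge0$, with compact support in $[0,\infty)\times(T/3,2T/3)$. Let $w^\pm(R,t)$ denote the values of these extensions at $r=\ell R$.

We now construct the layer $W$, and the corrections $P^\pm$ which it induces on the two sides of a loop.

\begin{proposition}\label{layer}
There are $m\in\{1,2\}$ and, for small $\ell$ in the above sequence, numbers $\gamma$ with $c\ell^{11}\le|\gamma|\le1$, such that the following holds for every fixed loop $w$.
There are profiles $W=\chi V+\cO(\ell^2)$ and $P^\pm=\cO(\ell^3)$, vanishing for $t$ near $0$ and $T$, which satisfy
\begin{align}
\cD\big(W+N(W)\big)-W_{RR}&=\cO(\ell^{26}),\label{eqW}\\
\cD\big(P^\pm+N'(W)(w^\pm+P^\pm)\big)-P^\pm_{RR}&=\cO(\ell^{26}).\label{eqP}
\end{align}
The jump $j=(P^+-P^-)|_{R=0}$ depends only on $t$, and with $f$ given by \eqref{f},
\begin{equation}\label{jump}
j=\gamma\big(f^{(m)}+\cO(\ell)\big).
\end{equation}
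\end{proposition}
{\bf Proof.}\ \emph{Step 1. Construction.} Consider the maps
$$
\mathcal TW=\chi V-G\big[\ell^2W_t+\cD N(W)\big],\qquad
\mathcal T^\pm P=-G\big[\ell^2P_t+\cD\big(N'(W)(w^\pm+P)\big)\big].
$$
If $W=\chi V+\cO(\ell^2)$, then $W$ takes its values in $K_\eta$ for small $\ell$. By Lemma \ref{scale}(i) and $N(0)=N'(0)=0$, both $N(W)$ and $N'(W)$
are profiles of size $\cO(\ell^3)$. So $\mathcal TW=\chi V+\cO(\ell^2)$. If two such profiles differ by $\cO(\ell^p)$, their images differ by $\cO(\ell^{p+2})$.
Hence $W=\mathcal T^{12}(\chi V)$ satisfies $W-\mathcal TW=\cO(\ell^{26})$. With this $W$, the same argument shows that $P^\pm=(\mathcal T^\pm)^{12}(0)$ is
$\cO(\ell^3)$ and satisfies $P^\pm-\mathcal T^\pm P^\pm=\cO(\ell^{26})$. Applying $L$ gives \eqref{eqW} and \eqref{eqP}. By \eqref{G}, $j$ does not depend on $\tau$.

All these operations are local in $t$. Thus $W$ vanishes outside the support of $\chi$, and $P^\pm$ vanish for $t\notin(T/3,2T/3)$.
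So we may restrict ourselves to $t\in(T/4,3T/4)$. There, by induction, every iterate of $\mathcal T$ is independent of $t$, and
\begin{equation}\label{plateau}
W=V+\cO(\ell^3),\qquad\av W=\av V .
\end{equation}

\emph{Step 2. A formula for the jump.} Put
$$
\bar w=w^+-w^-,\qquad P=P^+-P^-,\qquad\Pi=N'(W)(\bar w+P).
$$
The function $w(x_0+r,t)-w(x_0-r,t)$ solves the heat equation for small $r\ge0$ and vanishes at $r=0$. Therefore
\begin{equation}\label{odd}
\bar w=\ell Rf+\tfrac16\ell^3R^3f'+\ell^5R^5\tilde w(\ell R,t),
\end{equation}
where $\tilde w$ and all its derivatives are bounded. The profile $P$ is obtained by the same iteration as $P^\pm$, with $\bar w$ in place of $w^\pm$.
Hence $P$ and $\Pi$ are $\cO(\ell^4)$. Taking the mean in \eqref{eqP} gives
$$
\av P=\ell^2\partial_t\,\mathcal I\av{P+\Pi}+\cO(\ell^{26}).
$$
We iterate this identity and set $R=0$. If $\av\Pi=\cO(\ell^p)$ with $p\le20$, we find
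\begin{equation}\label{jf}
j=\ell^2\partial_t\int_0^\infty\Big(R+\frac{R^3}{6}\ell^2\partial_t\Big)\av\Pi\,dR+\cO(\ell^{p+6}).
\end{equation}

\emph{Step 3. The case $n''(0)=0$.} By \eqref{plateau} and \eqref{odd}, $\Pi=\ell RfN'(V)+\cO(\ell^6)$. So \eqref{jf} gives
$$
j=\gamma f'+\cO(\ell^8),\qquad\gamma=\ell^3\int_0^\infty R^2\av{N'(V)}\,dR .
$$
We have $\gamma=\cO(\ell^6)$, and $|\gamma|\ge c\ell^6\eta^7$ by Lemma \ref{scale}(iii). Hence \eqref{jump} holds with $m=1$.

\emph{Step 4. The case $n''(0)\ne0$.} Write $n(r)=n_2r^2+n_3r^3+O(r^4)$, with $n_2\ne0$. Now $\varepsilon=\ell^3$ and
$V=2\re e^{2i\tau-kR}$, where $k=1+i$. Since $\av V=0$ and $\av{V^2}=2e^{-2R}$, \eqref{plateau} yields
\begin{equation}\label{Np}
N'(W)=2\ell^3n_2V+\cO(\ell^6),\qquad\av{N'(W)}=6\ell^6n_3e^{-2R}+\cO(\ell^9).
\end{equation}
We need two terms of an expansion in $\ell^2\partial_t$, and we compute them by replacing this operator by $\mu^2$, with $\mu$ small and real.
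If $F=F_0+\mu^2F_1+\cdots$ is analytic in $\mu^2$, write $F[f]=F_0f+\ell^2F_1f'$. Put
$$
S=\frac{\sinh\mu R}{\mu},\qquad k_\mu=\sqrt{k^2+\mu^2},\qquad
Y=-\frac{n_2k_\mu^2}{k\mu^2}\big(e^{-kR}\cosh\mu R-e^{-k_\mu R}\big),
$$
with $k_0=k$. These functions are analytic in $\mu^2$ near $0$, and the Taylor coefficients of $Y$ are polynomials in $R$ times $e^{-kR}$.
Differentiation shows that
\begin{equation}\label{Y}
k_\mu^2Y-Y_{RR}=-2n_2k_\mu^2e^{-kR}S,\qquad Y|_{R=0}=0 .
\end{equation}
The first two terms in \eqref{odd} are $\ell S[f]$, and $\cD$ acts on the coefficient of $e^{2i\tau}$ as $k^2+\ell^2\partial_t$.
Comparing the terms of order $1$ and $\mu^2$ in \eqref{Y}, we see that $P_1=2\ell\re(e^{2i\tau}Y[f])$ satisfies
$$
LP_1+\ell^2\partial_tP_1+2n_2\cD(V\bar w)=\cO(\ell^5),\qquad P_1|_{R=0}=0 .
$$
On the other hand, $LP+\ell^2P_t+2\ell^3n_2\cD(V\bar w)=\cO(\ell^7)$ by \eqref{eqP} and \eqref{Np}. By the uniqueness in \eqref{G},
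$$
P-\ell^3P_1=-\ell^2G\,\partial_t(P-\ell^3P_1)+\cO(\ell^7),
$$
and iteration gives $P=\ell^3P_1+\cO(\ell^7)$. With \eqref{Np}, it follows that
$$
\av\Pi=\ell^7Q[f]+\cO(\ell^{10}),\qquad Q=6n_3e^{-2R}S+4n_2\re\big(e^{-\bar kR}Y\big).
$$
Thus \eqref{jf} becomes $j=\ell^9\partial_t\big(\int_0^\infty SQ\,dR\big)[f]+\cO(\ell^{12})$.

Since $k^2+\bar k^2=0$, we have
$$
\int_0^\infty e^{-(\bar k+k_\mu)R}S\,dR=\frac1{(\bar k+k_\mu)^2-\mu^2}=\frac1{2\bar kk_\mu}.
$$
Also
$$
\int_0^\infty e^{-2R}S^2dR=\int_0^\infty e^{-2R}S\cosh\mu R\,dR=\frac1{4(1-\mu^2)} .
$$
Using $k\bar k=2$, $\re(k_\mu^2/k)=1+\mu^2/2$ and $\re k_\mu=1+\mu^2/4+\mu^4/32+O(\mu^6)$, we obtain
$$
\int_0^\infty SQ\,dR=\frac{3n_3}{2(1-\mu^2)}-\frac{n_2^2}{\mu^2}\Big(\frac{1+\mu^2/2}{1-\mu^2}-\re k_\mu\Big)=\gamma_1+\gamma_2\mu^2+O(\mu^4),
$$
where
$$
\gamma_1=\frac32n_3-\frac54n_2^2,\qquad\gamma_2=\frac32n_3-\frac{47}{32}n_2^2 .
$$
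Consequently
$$
j=\ell^9\gamma_1f'+\ell^{11}\gamma_2f''+\cO(\ell^{12}).
$$
If $\gamma_1\ne0$, take $m=1$ and $\gamma=\ell^9\gamma_1$. If $\gamma_1=0$, then $\gamma_2=-\frac7{32}n_2^2\ne0$, and we take $m=2$ and
$\gamma=\ell^{11}\gamma_2$. \hfill$\Box$

\begin{remark}
The coefficient $\gamma_1$ vanishes exactly when $4a(0)a''(0)=7a'(0)^2$. This happens if $a(y)=(1+y)^{-4/3}$ near $0$,
which is the diffusivity with a projective symmetry in Ovsiannikov's classification \cite{Ov}. It is the reason for computing a second term in Step 4.
\end{remark}

\section{Proofs of Theorems 1.1--1.3}
{\bf Proof of Theorem \ref{T1}.}\ Fix $T>0$. Apply Proposition \ref{cone} with $\overline I\subset\omega\cap(x_0,1)$ to get $\phi$, $c_0$ and $\lambda_0$.
Let $m$ and $\gamma$ be given by Proposition \ref{layer}. By Lemma \ref{dense}, we can fix a loop $w$ for which the solution of \eqref{H},
extended by zero for $x<x_0$, satisfies
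\begin{equation}\label{target}
\|H(T)-\phi\|_{H^1}<c_0/2 .
\end{equation}
We shall steer a neighbourhood of $0$ into the cone of Proposition \ref{cone} in time $T$. All $o(\cdot)$ terms refer to $\ell\to0$.

\emph{Step 1. An approximate solution with a point source.} Let $h$ solve \eqref{H} with $j$ in place of $f^{(m)}$, and put $h=0$ for $x<x_0$.
By \eqref{jump}, $h/\gamma\to H$ in every $C^k([x_0,1]\times[0,T])$. Set
$$
\nu=-\ell^{12}\sgn\gamma,\qquad\Gamma=\ell^{12}|\gamma|,\qquad\mbox{so that }\ c\ell^{23}\le\Gamma\le\ell^{12}.
$$
Take $\zeta\in C_0^\infty(0,1)$ with $0\le\zeta\le1$ and $\zeta=1$ near $x_0$. For $\pm(x-x_0)>0$ define
$$
Z(x,t)=\zeta(x)\,(W+\nu P^\pm)\Big(\frac{|x-x_0|}{\ell},\frac t{\ell^2},t\Big)+\nu\big(w(x,t)-h(x,t)\big).
$$
The function $Z$ is smooth on each side of $x_0$, and it is continuous across $x_0$ because $h(x_0+,t)=j(t)$.
It vanishes at $x=0,1$ and at $t=0$. For small $\ell$ it takes its values in $K_{2\eta/3}$, and
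\begin{equation}\label{ZT}
\|Z_t\|_{L^\infty}=\cO(\ell^{-2}),\qquad Z(T)=-\nu h(T)=\Gamma\big(H(T)+o(1)\big)\ \mbox{ in }H^1_0(0,1).
\end{equation}

For $x\ne x_0$ let $\mathcal E=(Z+N(Z))_t-Z_{xx}$. Where $\zeta=1$, Taylor's formula and Lemma \ref{scale}(i) give
$$
N(Z)=N(W)+\nu N'(W)(w^\pm+P^\pm)+F,\qquad\|F_t\|_{L^\infty}\le(\nu^2+\Gamma)\,\cO(\ell).
$$
Indeed, the derivatives of $N$ contribute $\cO(\ell^3)$, and the time derivative costs at most $\ell^{-2}$.
The functions $w$ and $h$ solve the heat equation. So by \eqref{eqW} and \eqref{eqP}, the other terms of $\mathcal E$ add up to $\cO(\ell^{24})$ in the maximum norm.
Outside a fixed neighbourhood of $x_0$, the profiles and their derivatives are smaller than any power of $\ell$, and $N'(0)=0$ gives $|\mathcal E|\le C\nu^2$.
Therefore, in the sense of distributions,
\begin{equation}\label{point}
(Z+N(Z))_t-Z_{xx}=\beta(t)\delta_{x_0}+\mathcal E,\qquad\|\mathcal E\|_{L^\infty}=o(\Gamma),
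\end{equation}
where $\beta(t)=Z_x(x_0-,t)-Z_x(x_0+,t)$ is smooth and vanishes near $t=0$.

\emph{Step 2. An admissible source.} For small $r>0$, label the intervals $(x_0-r,x_0)$ and $(x_0,x_0+r)$ as $E_r^+$ and $E_r^-$ in such a way that $s=\pm1$ on $E_r^\pm$.
Let $\xi_r^\pm\in H^1_0(0,1)$ solve $-(\xi_r^\pm)''=r^{-1}1_{E_r^\pm}-\delta_{x_0}$. Then $\|\xi_r^\pm\|_{H^1}\to0$ as $r\to0$.
With the Lipschitz functions $\beta_\pm=\max\{\pm\beta,0\}$, put
$$
v=r^{-1}\big(\beta_+1_{E_r^+}-\beta_-1_{E_r^-}\big),\qquad\tilde Z=Z+\beta_+\xi_r^+-\beta_-\xi_r^- .
$$
The source $v$ is admissible. The Dirac masses cancel in $\tilde Z_{xx}$, so $\tilde Z\in W^{2,1}_2(Q_T)$.
For fixed $\ell$, both $\tilde Z-Z$ and $(\tilde Z-Z)_t$ tend to zero in $L^\infty(0,T;H^1_0(0,1))$ as $r\to0$.
Choose $r=r(\ell)$ so small that $\tilde Z$ takes its values in $K_{3\eta/4}$ and, by \eqref{ZT} and \eqref{point},
$$
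\|\tilde Z_t\|_{L^\infty}=\cO(\ell^{-2}),\qquad\|\tilde Z(T)-\Gamma H(T)\|_{H^1}=o(\Gamma),\qquad
\|\cL(\varepsilon\tilde Z)-\varepsilon v\|_{L^\infty}=o(\varepsilon\Gamma).
$$

\emph{Step 3. The exact solution.} For $|d|\le\varepsilon\ell$ and small $\ell$,
$$
|b(\varepsilon\tilde Z+d)-b(\varepsilon\tilde Z)|\,|\varepsilon\tilde Z_t|\le\|N''\|_{C(K_\eta)}\|\tilde Z_t\|_{L^\infty}|d|\le|d| .
$$
So Lemma \ref{stab} applies to $\varepsilon\tilde Z$ with $\Lambda=1$ and $r_0=\varepsilon\ell$, and its constant does not depend on $\ell$.
Put $\lambda=\varepsilon\Gamma$. Uniformly for $\|z_0\|_{H^1}\le\ell\lambda$, the solution $z$ of \eqref{add} with source $\varepsilon v$ satisfies
$$
\sup_{[0,T]}\|z(t)-\varepsilon\tilde Z(t)\|_{H^1}=o(\lambda).
$$
Now fix $\ell$ small. Then $\lambda\le\lambda_0$, the values of $z$ lie in the compact set $\varepsilon K_\eta\subset A(J)$, and
$\|z(T)-\lambda\phi\|_{H^1}\le c_0\lambda$ by \eqref{target}. Proposition \ref{cone} drives $z(T)$ to zero at time $2T$, through states with values in
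$[-C_0\lambda,C_0\lambda]\subset A(J)$. The sources are bounded independently of $z_0$. Since $T$ was arbitrary, Lemma \ref{reduce} gives both assertions. \hfill$\Box$

\vskip3mm
\noindent{\bf Proof of Theorem \ref{T2}.}\ \emph{The nonresonant case.} Consider the solutions $w$ of $w_t-w_{xx}=v$ with zero initial and boundary values,
where $T>0$ is arbitrary and $v$ is a finite sum of functions
$$
\varphi(t)s(x)1_E(x),\qquad0\le\varphi\in C_0^\infty(0,T),\quad E\subset\omega\mbox{ measurable}.
$$
Since sources can be delayed, the final states $w(T)$ form a convex cone in $H^1_0(0,1)$. Suppose that it is not dense.
Then some nonzero $p_0\in H^{-1}(0,1)$ is nonnegative on it. The solution $p$ of the Dirichlet heat equation with initial value $p_0$
therefore satisfies $s\,p(\cdot,t)\ge0$ a.e. in $\omega$ for every $t>0$. Let $q$ be the index of the first nonzero sine coefficient of $p_0$.
As $t\to\infty$, $e^{q^2\pi^2t}p$ converges uniformly to a nonzero multiple of $\sin q\pi x$. So $s$ is resonant, a contradiction.

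Take $\phi$ and $c_0$ from Proposition \ref{cone}, and choose $w$ as above with $\|w(T)-\phi\|_{H^1}<c_0/2$.
Both $w$ and $w_t$ are bounded, so $\cL(\lambda w)=\lambda v+O(\lambda^2)$. By Lemma \ref{stab}, if $\|z_0\|_{H^1}\le\lambda^2$, the solution with source $\lambda v$
stays within $C\lambda^2$ of $\lambda w$ in $H^1_0(0,1)$. For small $\lambda$, Proposition \ref{cone} then drives it to zero.
The state and the source are $O(\lambda)$ throughout. Lemma \ref{reduce} gives $\sigma^*\le C\lambda$, and hence $\sigma^*=0$.

\emph{The resonant case.} Let $\psi$ be as in \eqref{res}, and put $\mu=q^2\pi^2$ and $y_0=\alpha\psi$, with $\alpha>0$.
Suppose that $-\sigma\le u\le0$ and $y(\cdot,T)=0$. We derive a contradiction when $\alpha$ and $\sigma$ are small.
All constants below are independent of $T$, $\alpha$ and $\sigma$.

Let $v=1_\omega u(g(y)-\theta)$. As long as $|y|\le1$ we have $|v|\le C\sigma$, so \eqref{decay} and continuity give $|y|\le C(\alpha+\sigma)$ in $Q_T$.
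In particular $|g(y)|\le\theta_0$, and thus $v\psi=|v||\psi|$. With $F=A(y)-y$, we have $y_t-y_{xx}=F_{xx}+v$ and $|F|\le Cy^2$.
Testing with $e^{\mu t}\psi$ gives
\begin{equation}\label{moment}
0=\frac\alpha2+\iint_{Q_T}e^{\mu t}\big(|v||\psi|-\mu F\psi\big)\,dxdt .
\end{equation}
For every $r>0$, the set $\{|\psi|<r\}$ has measure at most $r$. Hence $\|v(t)\|_{L^1}\le C\sigma r+r^{-1}\int_0^1|v||\psi|dx$.
Optimizing in $r$, we get
\begin{equation}\label{cost}
\iint_{Q_T}e^{\mu t}|v||\psi|\,dxdt\ge\frac c\sigma X,\qquad X:=\int_0^Te^{\mu t}\|v(t)\|_{L^1}^2dt .
\end{equation}

Next let $y_k(t)=e^{\mu t/2}\int_0^1y\sin k\pi x\,dx$, and define $F_k$ and $v_k$ in the same way. Then
$$
y_k'+d_ky_k=-k^2\pi^2F_k+v_k,\qquad d_k=\pi^2(k^2-q^2/2).
$$
Since $\sqrt2$ is irrational, $|d_k|\ge ck^2$ for all $k\ge1$. We square the equation, integrate, and use $y_k(T)=0$:
$$
d_k^2\int_0^Ty_k^2\,dt\le d_ky_k(0)^2+2k^4\pi^4\int_0^TF_k^2\,dt+2X .
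$$
Divide by $d_k^2$ and sum over $k$. As $F^2\le C(\alpha+\sigma)^2y^2$, the terms containing $F$ can be absorbed, and
$\iint_{Q_T}e^{\mu t}y^2\le C(\alpha^2+X)$. Together with \eqref{moment} and \eqref{cost}, this yields
$$
0\ge\frac\alpha2-C\alpha^2+\Big(\frac c\sigma-C\Big)X,
$$
which is impossible for small $\alpha$ and $\sigma$. Therefore $\sigma^*>0$. \hfill$\Box$

\vskip3mm
\noindent{\bf Proof of Theorem \ref{T3}.}\ Part (i) is contained in Theorem \ref{T2}. In case (ii) we have $J=(\theta_-,\theta_+)$, and a resonant $s$
can change sign only at rational points. So (ii) follows from Theorems \ref{T1} and \ref{T2}.

In case (iii), $s$ is resonant, and either $a\equiv1$ on $[\theta_-,\theta_+]$, or $s$ changes sign at no point of $\omega\setminus\{1/2\}$.
Since $\omega$ is an interval, in the second alternative we may take $q=1$ or $q=2$ in \eqref{res}.
Let $y_0=\alpha\psi$ with $0<\alpha\le\min\{\theta_+,-\theta_-\}$, and let $u\le0$ be bounded. The source $v=1_\omega u(y-\theta)$ is nonpositive
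where $y>\theta_+$ and nonnegative where $y<\theta_-$. So \eqref{comp} gives $\theta_-\le y\le\theta_+$. It follows that $v\psi\ge0$, and
$$
\frac d{dt}\int_0^1y\psi\,dx\ge-q^2\pi^2\int_0^1A(y)\psi\,dx .
$$
It is enough to show that
\begin{equation}\label{last}
\int_0^1A(y)\psi\,dx\le C\int_0^1y\psi\,dx
\end{equation}
with a fixed constant $C$, for then $\int_0^1y\psi\,dx$ stays positive at all times.

If $a\equiv1$ on $[\theta_-,\theta_+]$, then \eqref{last} holds with $C=1$. If $q=1$, comparison with zero gives $y\psi\ge0$, and \eqref{last} holds with $C=\kappa$.
If $q=2$, put $\tilde y(x,t)=y(1-x,t)$ and $\tilde v(x,t)=v(1-x,t)$. The functions $y$ and $\tilde y$ agree at $x=0$ and $x=1/2$.
On $(0,1/2)$ the function $\psi$ has a fixed sign, $(v-\tilde v)\psi\ge0$, and $y-\tilde y=2\alpha\psi$ at $t=0$.
By \eqref{comp}, $(y-\tilde y)\psi\ge0$ there. Hence
$$
\int_0^1A(y)\psi\,dx=\int_0^{1/2}\big(A(y)-A(\tilde y)\big)\psi\,dx\le\kappa\int_0^{1/2}(y-\tilde y)\psi\,dx=\kappa\int_0^1y\psi\,dx .
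$$
This proves \eqref{last} in the last case. \hfill$\Box$

\end{document}
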